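# On the limits of trace formulas for the parameterized SHSS method for singular complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the P-SHSS method applied to a singular system $(W+iT)x=b$, with $W,T$ symmetric positive semi-definite, Li and Ma let the shift tend to zero and compute the other parameter from three traces. In the same limit, we determine how far this choice can be improved by any formula in the traces of products of at most $d$ factors $W,T$. Let the matrix have rank at most $r\ge2$ and numerical range in a sector of half-angle $\delta\le\pi/4$. For every $d<r$, the best worst-case semi-convergence factor is exactly $\min\{1,\tan2\delta\}$, and the formula of Li and Ma attains it if $\delta\le\pi/8$. At $d=r$ it drops to $\tan\delta$. If the effective condition number is at most $\kappa$, where $\kappa\ge\sec2\delta$, the degree needed to guarantee a fixed factor strictly between these two values has order $\min\{r,\sqrt\kappa\log r\}$. We find its leading constant when $\sqrt\kappa\log r=o(r)$. We also prove that the parameters of Li and Ma fail to give semi-convergence on a refinement of one of their test problems.

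**Keywords:** Complex linear systems; Iterative method; Semi-convergence; Parameter estimation; Lower bound

## 1. Introduction

We study the singular system of linear equations

$$Ax\equiv(W+iT)x=b,\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are nonzero symmetric positive semi-definite matrices and $b\in\operatorname{range}(A)$. Such systems arise, for instance, from diffusion problems with complex coefficients and periodic boundary conditions.

Starting from the Hermitian and skew-Hermitian splitting (HSS) method of Bai et al. [1], Bai et al. [2] developed the modified HSS method for complex symmetric matrices. Li and Wu [3] proposed a single-step HSS method, and Zeng and Ma [4] gave its parameterized variant (P-SHSS), which has a shift $\alpha$ and a second parameter $\omega$. For singular systems, the semi-convergence of the HSS, modified HSS and P-SHSS methods was established by Bai [5], Chen and Liu [6], and Li and Ma [7,8], respectively.

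For vanishing shift, the best $\omega$ depends on the extreme generalized eigenvalues of $(T,W)$; see Hezari et al. [9,10]. Li and Ma [7] avoid these eigenvalues by minimizing a Frobenius norm, following Huang [11]. This leads to $\alpha\to0_+$ and

$$\omega_*=\frac{\operatorname{tr}W^2-\operatorname{tr}T^2+\sqrt{(\operatorname{tr}W^2-\operatorname{tr}T^2)^2+4(\operatorname{tr}WT)^2}}{2\operatorname{tr}WT}.\tag{1.2}$$

Experiments with other preconditioners show that the Frobenius norm can be a poor guide [12]. To our knowledge, however, no worst-case guarantee for (1.2), and no lower bound for formulas of this type, has been given.

The closest theory concerns the eigenvalues of a single matrix. Wolkowicz and Styan [13] bound them by two traces. Anari et al. [14] show that $d>\log r$ power sums determine the largest of $r$ nonnegative numbers within a factor $1+O((\log r/d)^2)$, and they give nearly matching lower bounds. We use two ideas found in [14]: Chebyshev polynomials detect an outlying eigenvalue, and traces of low degree do not detect the sign of an edge in a long cycle.

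In this paper, we determine what arbitrary trace formulas of degree $d$ can achieve for the pair $(W,T)$, which need not commute. Let $A$ have rank at most $r$ and numerical range in a sector of half-angle $\delta$. Unless stated otherwise, the shift tends to zero.

1. In contrast with the case of one matrix, raising the degree gives no worst-case improvement before $d=r$. For $d<r$, we characterize all guarantees, as functions of $\delta$, that a trace formula can have. Each is already achieved by a function of $\omega_*$ alone (Theorem 3.1).
2. For $d<r$, the best guarantee for a given $\delta$ is $\min\{1,\tan2\delta\}$. For $d\le r-2$, this remains true when the shift is tuned optimally for each matrix (Corollary 3.1 and Theorem 3.2).
3. If the effective condition number is at most $\kappa$, where $\kappa\ge\sec2\delta$, higher degrees can help. For odd $d$ and $r\ge2d+2$, our upper and lower bounds are the same explicit function, evaluated at $r-1$ and at $\lfloor r/2\rfloor-d$ (Theorem 3.3).

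Section 2 recalls the method and defines trace rules. Section 3 proves the bounds. Section 4 gives two examples with graph Laplacians, and Section 5 concludes the paper.

## 2. The P-SHSS method and its trace rules

It is convenient to use an angle as the parameter, as in [8]. Put $\omega=\cot\theta$, $\beta=\alpha\sin\theta$, and

$$e^{-i\theta}A=H_\theta+iS_\theta,\qquad H_\theta=\cos\theta\,W+\sin\theta\,T,\qquad S_\theta=\cos\theta\,T-\sin\theta\,W.$$

Multiplying the scheme of [4,7] by $\sin\theta$ gives the following form, in which we also allow $\theta=0$ and $\theta=\pi/2$.

**Algorithm 2.1** (*The P-SHSS method*). Given $x^{(0)}$, $\beta>0$ and $\theta\in[0,\pi/2]$, solve

$$(\beta I+H_\theta)x^{(k+1)}=(\beta I-iS_\theta)x^{(k)}+e^{-i\theta}b,\qquad k=0,1,2,\dots.$$

We have $\operatorname{null}(A)=\operatorname{null}(W)\cap\operatorname{null}(T)$. A tilde denotes restriction to the orthogonal complement of this space, in a real orthonormal basis. By [7, Section 3], the method is semi-convergent if and only if its semi-convergence factor

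$$\vartheta(A;\beta,\theta)=\rho\big((\beta I+\tilde H_\theta)^{-1}(\beta I-i\tilde S_\theta)\big)$$

is less than one. We write $\vartheta_0(A,\theta)$ for its limit as $\beta\to0_+$.

Since $\tilde W+\tilde T$ is positive definite, there is a real nonsingular matrix $X$, with columns $x_j$, such that

$$X^\top\tilde AX=\operatorname{diag}(e^{i\phi_j}),\qquad 0\le\phi_j\le\pi/2.\tag{2.1}$$

We call the $\phi_j$ the *phases* of $A$ and denote the smallest and largest by $\phi_-(A)$ and $\phi_+(A)$. The arguments of the nonzero numbers $x^\top Ax$, for real $x$, fill the interval $[\phi_-,\phi_+]$. We use the same notation for nonsingular matrices.

For $0<\delta\le\pi/4$, let $\mathcal A(r,\delta,\kappa)$ consist of the matrices in (1.1), of any order, with

$$\operatorname{rank}A\le r,\qquad \phi_+-\phi_-\le2\delta,\qquad \|A\|_2\|A^\dagger\|_2\le\kappa.$$

We omit $\kappa$ when the last condition is not imposed.

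**Definition 2.1.** Let $d\ge1$. Two matrices $W+iT$ and $W'+iT'$ of the same order are *$d$-equivalent* if $\operatorname{tr}w(W,T)=\operatorname{tr}w(W',T')$ for every word $w$ of length at most $d$. A *trace rule of degree $d$* is any map $A\mapsto\theta(A)\in[0,\pi/2]$ that takes equal values on $d$-equivalent matrices. Set

$$\Theta_d(r,\delta,\kappa)=\inf_{\text{rules of degree }d}\ \sup_{A\in\mathcal A(r,\delta,\kappa)}\vartheta_0(A,\theta(A)).$$

A rule need not be continuous, and it may depend on $r$, $\delta$ and $\kappa$. Formula (1.2) gives the rule $\theta_*=\operatorname{arccot}\omega_*$ of degree two. If $\operatorname{tr}WT=0$, we put $\theta_*=\pi/4$.

The next rule will show that our lower bounds are sharp when $\kappa$ is finite. It does not use $r$, $\delta$ or $\kappa$.

**Algorithm 2.2** (*A Rayleigh–Ritz trace rule of degree $d=2q+1$*). For $j+k\le q$, let $P_{jk}$ be the sum of all words with $j$ factors $W$ and $k$ factors $T$, with $P_{00}=I$. Form the matrix

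$$\hat A=\big[\operatorname{tr}(P_{jk}AP_{j'k'})\big]$$

of order $(q+1)(q+2)/2$, and return $\hat\theta=\frac12\big(\phi_-(\hat A)+\phi_+(\hat A)\big)$.

The $P_{jk}$ are symmetric, and $c^\top\hat Ac=\operatorname{tr}(PAP)$ for $P=\sum c_{jk}P_{jk}$. Thus $\hat A\neq0$ has symmetric positive semi-definite real and imaginary parts, and its phases are defined.

## 3. Semi-convergence analysis and optimality properties

We begin with the factor for a given angle. The following lemma is essentially known [9,10]. We use the convention $\tan(\pi/2)=\infty$.

**Lemma 3.1.** *For $\theta\in[0,\pi/2]$,*

$$\vartheta_0(A,\theta)=\tan\max\{\phi_+-\theta,\ \theta-\phi_-\}.$$

**Proof.** By (2.1), the pencil $(\beta I-i\tilde S_\theta)-\lambda(\beta I+\tilde H_\theta)$ is regular at $\beta=0$, with eigenvalues $-i\tan(\phi_j-\theta)$. The eigenvalues of a regular pencil vary continuously on the Riemann sphere. ∎

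Hence the best angle is the midpoint of $[\phi_-,\phi_+]$, and $\theta=\pi/4$ always gives $\vartheta_0\le1$. Next we locate $\theta_*$.

**Lemma 3.2.** *We have $\theta_*\in[\phi_-,\phi_+]$. Consequently, $\vartheta_0(A,\theta_*)\le\tan2\delta$ on $\mathcal A(r,\delta)$.*

**Proof.** If $\operatorname{tr}WT=0$, then $WT=0$. Since $W,T\ne0$, this gives $[\phi_-,\phi_+]=[0,\pi/2]$.

Otherwise, $\operatorname{tr}A^2=\operatorname{tr}W^2-\operatorname{tr}T^2+2i\operatorname{tr}WT$ lies in the open upper half-plane, and (1.2) says that $\theta_*=\frac12\arg\operatorname{tr}A^2$. Let $y_j$ be the columns of $X^{-\top}$. Then $\tilde A=\sum_je^{i\phi_j}y_jy_j^\top$, so

$$\operatorname{tr}A^2=\sum_{j,k}e^{i(\phi_j+\phi_k)}(y_j^\top y_k)^2.$$

The argument of this sum lies in $[2\phi_-,2\phi_+]$. ∎

Thus the phase intervals of two $2$-equivalent matrices have a common point. The main construction shows that they may have almost nothing else in common, even when all traces of degree below the rank agree.

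**Lemma 3.3.** *Let $d\ge1$, $0<\psi_-<\psi_0<\psi_+<\pi/2$ and $\varepsilon>0$. There are nonsingular $d$-equivalent matrices $B^\pm$ of order $d+1$, with symmetric positive semi-definite real and imaginary parts and all phases in $[\psi_-,\psi_+]$, such that*

$$\phi_+(B^+)=\psi_+,\quad\phi_-(B^+)\ge\psi_0-\varepsilon,\qquad\phi_-(B^-)=\psi_-,\quad\phi_+(B^-)\le\psi_0+\varepsilon.$$

**Proof.** Let $L=\sum_{j=1}^d(e_j-e_{j+1})(e_j-e_{j+1})^\top$ and $p_\pm=e_1\pm e_{d+1}$. For $\sigma>0$, define

$$B^\pm=e^{i\psi_0}L+\sigma e^{i\psi_\pm}p_+p_+^\top+\sigma e^{i\psi_\mp}p_-p_-^\top.\tag{3.1}$$

The real and imaginary parts are positive definite, because $L$ annihilates only the constant vectors and $p_+$ is not orthogonal to them.

Write $p_\pm p_\pm^\top=D\pm E$, where $D$ is diagonal and $E=e_1e_{d+1}^\top+e_{d+1}e_1^\top$. Then $B^-$ is obtained from $B^+$ by replacing $E$ with $-E$ while keeping $L$ and $D$. So it suffices to show that a product of at most $d$ factors $L,D,E$ has zero trace if $E$ occurs an odd number of times.

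Expand such a trace as a sum over closed sequences of indices. Each factor $E$ changes the index by $\pm d$, so together these factors change it by an odd multiple of $d$. There are at most $d-1$ other factors, and each changes the index by at most one. No sequence can close, which proves $d$-equivalence.

The Cauchy–Schwarz inequality gives $(p_-^\top x)^2\le d\,x^\top Lx$. Therefore, for real $x$,

$$x^\top B^\pm x=(x^\top Lx)\big(e^{i\psi_0}+\tau e^{i\psi_\mp}\big)+\sigma(p_+^\top x)^2e^{i\psi_\pm}$$

with some $\tau\in[0,\sigma d]$. For small $\sigma$, the argument of $e^{i\psi_0}+\tau e^{i\psi_\mp}$ is within $\varepsilon$ of $\psi_0$. For a constant vector $x\neq0$, the argument of $x^\top B^\pm x$ is exactly $\psi_\pm$. The statements about the phases follow. ∎

We can now describe every guarantee that a trace rule can have.

**Theorem 3.1.** *Let $1\le d<r$ and $f:(0,\pi/4]\to[0,\pi/2]$. The following statements are equivalent.*

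1. *Some trace rule of degree $d$ satisfies $\vartheta_0(A,\theta(A))\le\tan f(\delta)$ for all $\delta$ and all $A\in\mathcal A(r,\delta)$.*
2. *For all $\delta,\delta'\in(0,\pi/4]$,*
$$f(\delta)+f(\delta')\ge\min\{2\delta+2\delta',\ \pi/2\}.\tag{3.2}$$
3. *Some rule of the form $\theta=G(\theta_*)$ satisfies the bound in statement 1, for all ranks at once.*

**Proof.** Assume statement 1, and let $0<\ell<\min\{2\delta+2\delta',\pi/2\}$. Choose $0<\psi_-<\psi_0<\psi_+<\pi/2$ with

$$\psi_+-\psi_-=\ell,\qquad\psi_+-\psi_0<2\delta,\qquad\psi_0-\psi_-<2\delta'.$$

For small $\varepsilon$, Lemma 3.3 gives $B^+\oplus0\in\mathcal A(r,\delta)$ and $B^-\oplus0\in\mathcal A(r,\delta')$. The rule assigns the same angle $\theta$ to both. By Lemma 3.1, $\psi_+-\theta\le f(\delta)$ and $\theta-\psi_-\le f(\delta')$. Adding gives $\ell\le f(\delta)+f(\delta')$, and (3.2) follows. The same argument with $d=2$ and $r=3$ shows that statement 3 implies (3.2).

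Conversely, assume (3.2). For $t\in[0,\pi/2]$, put

$$G(t)=\max\Big\{0,\ \sup_{\delta'}\big[\min\{t+2\delta',\pi/2\}-f(\delta')\big]\Big\}\in[0,\pi/2].$$

Let $A\in\mathcal A(r,\delta)$ and $t\in[\phi_-,\phi_+]$. Then

$$\phi_+\le\min\{t+2\delta,\pi/2\}\le G(t)+f(\delta).$$

Also $\phi_-\ge\max\{t-2\delta,0\}$, so for every $\delta'$,

$$\min\{t+2\delta',\pi/2\}-\phi_-\le\min\{2\delta+2\delta',\pi/2\}\le f(\delta)+f(\delta').$$

Hence $G(t)\le\phi_-+f(\delta)$, and Lemma 3.1 gives $\vartheta_0(A,G(t))\le\tan f(\delta)$.

By Lemma 3.2 we may take $t=\theta_*$, which proves statement 3. We may also take $t=\arg\operatorname{tr}A$, since $\operatorname{tr}A=\sum_je_j^\top Ae_j$. This gives a rule of degree one and proves statement 1. ∎

**Corollary 3.1.** *Let $r\ge2$ and $0<\delta\le\pi/4$. Then*

$$\Theta_d(r,\delta)=\begin{cases}\min\{1,\tan2\delta\},&1\le d<r,\\ \tan\delta,&d\ge r.\end{cases}$$

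*The first value is attained by $\omega_*$ if $\delta\le\pi/8$, and by $\omega=1$ otherwise. Moreover, if a rule of degree $d<r$ gives $\vartheta_0\le1$ for all matrices of rank at most $r$, then the supremum of its factor $\vartheta_0$ on $\mathcal A(r,\delta)$ is $1$ for every $\delta>0$.*

**Proof.** For a rule of degree $d<r$, let $\tan f(\delta)$ be the supremum of its factor on $\mathcal A(r,\delta)$. Taking $\delta'=\delta$ in (3.2) gives $f(\delta)\ge\min\{2\delta,\pi/4\}$. Lemmas 3.1 and 3.2 show that the two stated choices attain this bound. If $f(\pi/4)\le\pi/4$, taking $\delta'=\pi/4$ gives $f(\delta)\ge\pi/4$, which is the last assertion.

Let $d\ge r$. By Newton's identities, the traces determine the nonzero eigenvalues, and so the rank, of every $S_\theta$. By (2.1), the phases are the angles in $[0,\pi/2]$ at which this rank drops. A rule can therefore return $(\phi_-+\phi_+)/2$. A matrix with phases $\pi/4\pm\delta$ shows that $\tan\delta$ cannot be improved. ∎

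By the last assertion, a rule of degree $d<r$ that always keeps $\vartheta_0\le1$ is arbitrarily slow on some matrices whose optimal factor is arbitrarily small.

In practice the shift is often tuned by experiment. This does not change the worst case.

**Theorem 3.2.** *If $1\le d\le r-2$ and $0<\delta\le\pi/4$, then*

$$\inf_{\text{rules of degree }d}\ \sup_{A\in\mathcal A(r,\delta)}\ \inf_{\beta>0}\vartheta(A;\beta,\theta(A))=\min\{1,\tan2\delta\}.$$

**Proof.** The upper bound follows from Corollary 3.1 by letting $\beta\to0_+$.

For the lower bound, fix $0<u'<u<\min\{2\delta,\pi/4\}$. Apply Lemma 3.3 with $\psi_0=\pi/4$, $\psi_\pm=\pi/4\pm u$ and $\varepsilon=2\delta-u$. For every $\tau>0$, the matrices

$$A^\pm=B^\pm\oplus(\tau e^{i\pi/4})\oplus0$$

are $d$-equivalent and belong to $\mathcal A(r,\delta)$.

For $B^\pm$, the matrix $H_\theta$ is positive definite for all $\theta\in[0,\pi/2]$. By uniform continuity, there is $\beta_0>0$ such that

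$$\vartheta(B^\pm;\beta,\theta)\ge\vartheta_0(B^\pm,\theta)-(\tan u-\tan u')$$

for all $\beta\le\beta_0$ and all $\theta$. Choose $\tau$ so that $\beta_0/(\beta_0+\tau)\ge\tan u'$.

Let $\theta$ be the angle assigned to $A^\pm$, and choose a sign for which $\vartheta_0(B^\pm,\theta)\ge\tan u$. If $\beta\le\beta_0$, the first block has factor at least $\tan u'$. If $\beta>\beta_0$, the scalar block has factor at least $\beta/(\beta+\tau)\ge\tan u'$. Now let $u'\to\min\{2\delta,\pi/4\}$. ∎

These matrices become ill-conditioned as $\sigma\to0$, so we turn to finite $\kappa$. Let $C_d$ be the Chebyshev polynomial of degree $d$, and define

$$\gamma_d(k)=\sinh^2\Big(\frac{\operatorname{arsinh}\sqrt k}{d}\Big),\qquad u_\delta(g)=\delta+\frac12\arg\big(1+ge^{2i\delta}\big).\tag{3.3}$$

Then $C_d(1+2\gamma_d(k))=1+2k$, and $u_\delta(g)$ increases from $\delta$ to $2\delta$ as $g$ goes from $0$ to $\infty$.

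We need two lists of real numbers with equal power sums. Such lists are constructed in [14, Theorem 3.2], with unspecified constants. To keep track of the constants, we use the classical extremal argument for the Markov moment problem [15].

**Lemma 3.4.** *Let $d,k\ge1$ be integers and $0<\gamma\le\gamma_d(k)$. There are $x,y\in\mathbb R^{d+k}$, with $y_1=1+\gamma$ and all other entries in $[0,1]$, such that $\sum_lP(x_l)=\sum_lP(y_l)$ for every polynomial $P$ of degree at most $d$.*

**Proof.** By scaling, it suffices to treat $\gamma=\gamma_d(k)$. Put $\xi=1+\gamma$, $t_j=\cos^2(j\pi/(2d))$ for $0\le j\le d$, and $I_j=(t_j,t_{j-1})$. Lagrange interpolation and summation by parts give real numbers $w_j$ such that

$$P(\xi)-P(1)+\sum_{j=1}^d(-1)^jw_j\big(P(t_{j-1})-P(t_j)\big)=0\qquad(\deg P\le d).\tag{3.4}$$

Thus the step function equal to $1$ on $(1,\xi)$ and to $(-1)^jw_j$ on $I_j$ is orthogonal to all polynomials of degree less than $d$. It must change sign at least $d$ times, so all $w_j>0$. Taking $P(t)=C_d(2t-1)$ in (3.4) gives $\sum w_j=k$.

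Put $n_j=\lceil w_j\rceil-1$, so that $\sum n_j\le k-1$. Let $h=(-1)^j(w_j-n_j)$ on $I_j$; then $|h|\le1$.

The vectors $\big(\int_0^1s(t)t^j\,dt\big)_{j=0}^d$, for measurable $s$ with $|s|\le1$, form a compact convex set. Among the $s$ with the same moments of orders $0,\dots,d-1$ as $h$, choose one whose moment of order $d$ is largest. Separate the convex set from the open ray that leaves this point in the last coordinate direction. This gives a polynomial $R\ne0$ of degree at most $d$, with nonnegative coefficient of $t^d$, such that $s$ maximizes $\int_0^1sR$ subject only to $|s|\le1$. Hence $s=\operatorname{sgn}R$ almost everywhere.

Extend $s$ by $1$ on $(1,\xi)$. It still has at most $d$ sign changes, because if $R$ has $d$ sign changes in $(0,1)$, then $R$ is positive after the last one. Consequently,

$$F=s+\sum_j(-1)^jn_j\mathbf 1_{I_j}$$

is a sum of at most $(d+1)+(k-1)$ signed indicator functions of intervals. By construction, $\int_0^\xi FP'=0$ for $\deg P\le d$.

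Each signed interval contributes a term $P(y_l)-P(x_l)$ to this integral, where $x_l,y_l$ are its endpoints. The only endpoint outside $[0,1]$ is $\xi$, which occurs once, with a plus sign. Adding pairs $x_l=y_l=0$ if necessary completes the lists. ∎

**Theorem 3.3.** *Let $0<\delta<\pi/4$ and $1\le\kappa<\infty$.*

1. *If $d$ is odd, Algorithm 2.2 gives $\vartheta_0(A,\hat\theta)\le\tan u_\delta(\kappa\gamma_d(r-1))$ on $\mathcal A(r,\delta,\kappa)$. Hence*
$$\Theta_d(r,\delta,\kappa)\le\min\big\{1,\ \tan u_\delta\big(\kappa\gamma_d(r-1)\big)\big\}.\tag{3.5}$$
2. *If $d\ge1$, $r\ge2d+2$ and $\kappa\ge\sec2\delta$, then*
$$\Theta_d(r,\delta,\kappa)\ge\min\big\{1,\ \tan u_\delta\big(\kappa\gamma_d(\lfloor r/2\rfloor-d)\big)\big\}.\tag{3.6}$$

**Proof.** (1) Write $\hat\phi_\pm=\phi_\pm(\hat A)$. The number $\operatorname{tr}(PAP)$ is the sum of $x^\top Ax$ over the columns $x$ of $P$. Hence $[\hat\phi_-,\hat\phi_+]\subseteq[\phi_-,\phi_+]$.

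Put $a=\phi_+-\hat\phi_+$ and $g=\kappa\gamma_d(r-1)$. We claim that

$$a\le\arg(1+ge^{2i\delta}).\tag{3.7}$$

Assume $a>0$. Let $S=S_{\hat\phi_+}$, with largest eigenvalue $\lambda$ and smallest eigenvalue $-\nu$. For a real polynomial $p$ of degree at most $q$, the matrix $p(S)$ lies in the span of the $P_{jk}$. Therefore

$$\operatorname{tr}\big(Sp(S)^2\big)=\operatorname{Im}\big(e^{-i\hat\phi_+}\operatorname{tr}(p(S)Ap(S))\big)\le0.\tag{3.8}$$

Let $x_+$ be a column of $X$ with phase $\phi_+$. By (2.1),

$$\operatorname{Re}\big(e^{i\phi_+}\tilde A^{-1}\big)=\sum_j\cos(\phi_+-\phi_j)\,x_jx_j^\top\succeq x_+x_+^\top.$$

Thus $\|x_+\|_2^2\le\|A^\dagger\|_2$, while $x_+^\top\tilde Sx_+=\sin a$. Also, for a real unit vector $x$, a nonzero value $x^\top Ax$ has modulus at most $\|A\|_2$ and argument at least $\hat\phi_+-(2\delta-a)$. These facts give

$$\lambda\ge\frac{\sin a}{\|A^\dagger\|_2}>0,\qquad\nu\le\|A\|_2\sin(2\delta-a).\tag{3.9}$$

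Taking $p=1$ in (3.8) shows that $\nu>0$.

Since $d=2q+1$, the polynomial $C_d-1$ has a simple zero at $1$ and $q$ real double zeros. Hence $C_d(1+2t/\nu)-1=tp(t)^2$ for a real polynomial $p$ of degree $q$. This function vanishes at $t=0$ and is at least $-2$ for $t\ge-\nu$. As $S$ has at most $r$ nonzero eigenvalues, (3.8) yields

$$C_d(1+2\lambda/\nu)-1\le2(r-1),$$

that is, $\lambda\le\gamma_d(r-1)\nu$. With (3.9), we obtain $\sin a\le g\sin(2\delta-a)$. This says that $\operatorname{Im}\big(e^{-ia}(1+ge^{2i\delta})\big)\ge0$, which proves (3.7).

Exchanging $W$ and $T$ gives the same bound for $a'=\hat\phi_--\phi_-\ge0$. The distance from $\hat\theta$ to $(\phi_-+\phi_+)/2$ is $|a-a'|/2$, so Lemma 3.1 gives the bound for Algorithm 2.2. The constant rule $\theta=\pi/4$ supplies the other term in (3.5).

(2) Put $k=\lfloor r/2\rfloor-d$ and $u=\min\{\pi/4,u_\delta(\kappa\gamma_d(k))\}$. Choose $\gamma\in(0,\gamma_d(k)]$ with $u=u_\delta(\kappa\gamma)$, and put $v=2\delta-u\in(0,u)$. Let $z(t)$ be the affine function with

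$$z(0)=\kappa e^{-iv},\qquad z(1+\gamma)=e^{iu}.$$

Then

$$z(1)=e^{iu}\,\frac{1+\kappa\gamma e^{-2i\delta}}{1+\gamma}$$

has argument $u-2(u-\delta)=v$. Thus $|\arg z(t)|\le v$ on $[0,1]$. On $[0,1+\gamma]$ we have $|z(t)|\le\kappa$ and

$$|z(t)|\ge\operatorname{Re}(e^{-iu}z(t))\ge\min\{1,\kappa\cos2\delta\}=1.$$

Take $x,y$ from Lemma 3.4, apply $z$ entrywise, and set

$$A^+=e^{i\pi/4}\operatorname{diag}\big(z(y),\overline{z(x)},0\big),\qquad A^-=e^{i\pi/4}\operatorname{diag}\big(z(x),\overline{z(y)},0\big).$$

A polynomial of degree at most $d$ in the real and imaginary parts of $z(t)$ has degree at most $d$ in $t$. Hence $A^+$ and $A^-$ are $d$-equivalent.

Their phases lie in $\pi/4+[-v,u]$ and $\pi/4+[-u,v]$, respectively, so both belong to $\mathcal A(r,\delta,\kappa)$. Finally, $\phi_+(A^+)=\pi/4+u$ and $\phi_-(A^-)=\pi/4-u$. Any common angle therefore gives $\vartheta_0\ge\tan u$ for one of them. ∎

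These bounds determine the degree required to beat the guarantee of Corollary 3.1.

**Corollary 3.2.** *Fix $0<\delta<u<\min\{2\delta,\pi/4\}$, and let $r\ge2$ and $\sec2\delta\le\kappa<\infty$. Put*

$$g=\frac{\sin(2u-2\delta)}{\sin(4\delta-2u)},\qquad\eta=\operatorname{arsinh}\sqrt{g/\kappa}.$$

*The least $d_*\ge1$ with $\Theta_{d_*}(r,\delta,\kappa)\le\tan u$ satisfies*

$$\min\Big\{\frac{r-2}{4},\ \frac{\log r}{2\eta}\Big\}\le d_*\le\min\Big\{r,\ \frac{\log(4r)}{2\eta}+2\Big\}.$$

*In particular, $d_*$ has order $\min\{r,\sqrt\kappa\log r\}$, with constants depending only on $\delta$ and $u$. If $r\to\infty$ with $\sqrt\kappa\log r=o(r)$, then $d_*\sim(\log r)/(2\eta)$.*

**Proof.** We have $u_\delta(g)=u$, and $\kappa\gamma_d(k)\le g$ is equivalent to $d\eta\ge\operatorname{arsinh}\sqrt k$. Since $\operatorname{arsinh}\sqrt{r-1}\le\frac12\log(4r)$, the upper bound follows from (3.5) and Corollary 3.1.

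If $d_*\le(r-2)/4$, then $k=\lfloor r/2\rfloor-d_*\ge r/4$. In this case (3.6) gives $d_*\eta\ge\operatorname{arsinh}\sqrt k\ge\frac12\log r$. ∎

Formula (1.2) has even degree. For fixed even $d$, the bounds of Theorem 3.3 involve different powers of $r$. The next theorem identifies the correct power and shows that passing from an odd degree to the next even degree does not improve it.

**Theorem 3.4.** *Fix $d\ge1$, $1<\kappa<\infty$ and $0<\delta\le\pi/8$. Let $d_0=2q+1$ be the largest odd integer not exceeding $d$. There are $c_1,c_2>0$ such that, for all large $r$,*

$$c_1r^{-1/d_0}\le\tan2\delta-\Theta_d(r,\delta,\kappa)\le c_2r^{-1/d_0}.$$

**Proof.** As $g\to\infty$, we have $2\delta-u_\delta(g)=\frac12\arg(g+e^{2i\delta})\sim\sin(2\delta)/(2g)$. Since $\gamma_{d_0}(r-1)=O(r^{1/d_0})$, the left inequality follows from (3.5) with degree $d_0$.

For the right inequality, fix distinct $h_1,\dots,h_d\in(1,\kappa)$. Define a map of $\mathbb R^{d(q+1)}$ to itself by

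$$\Psi(s)_{ab}=\sum_{j=1}^d\sum_{l=1}^{q+1}h_j^a\,(s_{jl}^b-l^b),\qquad 0\le a<d,\quad b=1,3,\dots,d_0.$$

It vanishes at $s_{jl}=l$. Its Jacobian there is the Kronecker product of $(h_j^a)$ and $(b\,l^{b-1})$, which are nonsingular Vandermonde matrices up to scaling. Hence the image of the box $|s_{jl}-l|<1$ contains all vectors of maximum norm at most some $c>0$.

Put

$$N=\Big\lfloor\frac{r-1}{2d(q+1)}\Big\rfloor,\qquad\varepsilon=(cN)^{-1/d_0},\qquad u=2\delta-(q+2)\varepsilon.$$

For large $r$ we have $\varepsilon\le1$, and so $1/(N\varepsilon^b)\le c$. We can therefore choose $s$ in the box with

$$N\varepsilon^b\,\Psi(s)_{ab}=-\cos^au\,\sin^bu\qquad\text{for all }a,b.$$

Let $Z$ be the diagonal matrix whose entries are $e^{iu}$ and $N$ copies of each of $h_j+i\varepsilon s_{jl}$ and $h_j-i\varepsilon l$. Then $\operatorname{tr}\big((\operatorname{Re}Z)^a(\operatorname{Im}Z)^b\big)=0$ whenever $b$ is odd and $a+b\le d$. Thus $e^{i\pi/4}Z\oplus0$ and $e^{i\pi/4}\bar Z\oplus0$ are $d$-equivalent.

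For large $r$, the diagonal entries of $Z$ have moduli in $[1,\kappa]$ and arguments in $[u-2\delta,u]$. So both matrices belong to $\mathcal A(r,\delta,\kappa)$. They have the phases $\pi/4+u$ and $\pi/4-u$, respectively, which gives $\Theta_d(r,\delta,\kappa)\ge\tan u$. ∎

## 4. Examples

The test matrices in [7] are sparse graph Laplacians. The following two examples show that the limitations above occur within this class. Both are verified analytically.

**Example 1.** Take two copies of the path on $d+1$ vertices, with edge weights $e^{i\psi_0}$. Join the first vertex of each path to the last vertex of the same path, with weight $\sigma e^{i\psi_\mp}$. Also join it to the last vertex of the other path, with weight $\sigma e^{i\psi_\pm}$. The weights of parallel edges are added.

Let $A^\pm$ be the resulting Laplacians. The graph is connected and has maximum degree at most three, and $\operatorname{rank}A^\pm=2d+1$. Split vectors into their symmetric and antisymmetric parts under exchange of the two paths. This shows that $A^\pm$ is orthogonally similar to

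$$\big(e^{i\psi_0}L+\sigma(e^{i\psi_+}+e^{i\psi_-})p_-p_-^\top\big)\oplus B^\pm,$$

with $B^\pm$ as in (3.1). The first block does not depend on the sign, and its phases tend to $\psi_0$ as $\sigma\to0$.

Thus $A^\pm$ can replace $B^\pm\oplus0$ in the proof of Theorem 3.1. For $r\ge2d+1$, condition (3.2) is necessary even if a rule only has to work for such Laplacians.

**Example 2** ([7, Example 2]). Let $n=m^2$, and let

$$W=\sum_{j=1}^{n-1}j\,(e_j-e_{j+1})(e_j-e_{j+1})^\top,\qquad T=10^4\,(I\otimes V_c+V_c\otimes I),$$

where $V_c$ is the Laplacian of the cycle on $m$ vertices. Here we read the diagonal of $W$ in [7] as $(1,3,\dots,2n-3,n-1)$. Direct summation gives

$$\operatorname{tr}W^2=2n(n-1)^2,\qquad\operatorname{tr}T^2=2\cdot10^9\,n,\qquad\operatorname{tr}WT=10^4\,n(5n-m-4).$$

Therefore

$$\omega_*-\frac1{\omega_*}=\frac{2(n-1)^2-2\cdot10^9}{10^4\,(5n-m-4)}.\tag{4.1}$$

For $m=32,48,64$, this reproduces the values $0.0254$, $0.0575$, $0.1027$ in [7, Table 4]. There the method is run with $\alpha=0.01$ and stops within seven steps.

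Now take $m=256$ with the same $\alpha$. We show that the semi-convergence factor $\vartheta$ exceeds $1.9$. The right side of (4.1) lies in $(2,2.1)$, so $2.41<\omega_*<2.5$. Put

$$M=\alpha I+\omega_*\tilde W+\tilde T,\qquad P=\alpha M^{-1},\qquad K=M^{-1/2}(\omega_*\tilde T-\tilde W)M^{-1/2}.$$

Then $\vartheta=\rho(P-iK)=\rho(K+iP)$.

The least eigenvalue of $\tilde T$ is $4\cdot10^4\sin^2(\pi/256)>6$. Hence $\|P\|_F\le256\alpha/6<0.43$. The Rayleigh quotient at the projection of $e_1$ onto $\operatorname{range}(A)$ gives

$$\|K\|_2\ge\frac{4\cdot10^4\,\omega_*-1}{\alpha+\omega_*+4\cdot10^4}>2.4.$$

Let $Q^*(K+iP)Q=\Lambda+U$ be a Schur form, with $\Lambda$ diagonal and $U$ strictly upper triangular. Then

$$Q^*KQ=\operatorname{Re}\Lambda+\frac{U+U^*}{2},\qquad Q^*PQ=\operatorname{Im}\Lambda+\frac{U-U^*}{2i}.$$

Since $\|U+U^*\|_F=\|U-U^*\|_F\le2\|P\|_F$, we obtain

$$\vartheta\ge\|K\|_2-\|P\|_F>1.9.$$

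The method is therefore not semi-convergent with these parameters. With $\omega=1$, it is semi-convergent for every $\alpha>0$. This follows from [7, Theorem 3.1], because $|x^*(T-W)x|\le x^*(W+T)x$.

## 5. Conclusions

For vanishing shift and unrestricted condition number, a function of $\omega_*$ achieves every guarantee in terms of $\delta$ that is available to a trace rule of degree below the rank. For $\delta\le\pi/8$, $\omega_*$ itself is worst-case optimal among these rules, although it guarantees only $\tan2\delta$ in place of $\tan\delta$. Under a condition number bound $\kappa\ge\sec2\delta$, reaching a fixed factor strictly between $\tan\delta$ and $\min\{1,\tan2\delta\}$ takes degree of order $\min\{r,\sqrt\kappa\log r\}$.

The lower bounds concern the stationary iteration and parameters computed from traces. They do not cover Krylov acceleration or estimates that use linear solves. For finite $\kappa$, we have not determined the exact value of $\Theta_d$ between (3.5) and (3.6).

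## References

[1] Z.-Z. Bai, G.H. Golub, M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603–626.

[2] Z.-Z. Bai, M. Benzi, F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, Computing 87 (2010) 93–111.

[3] C.-X. Li, S.-L. Wu, A single-step HSS method for non-Hermitian positive definite linear systems, Appl. Math. Lett. 44 (2015) 26–29.

[4] M.-L. Zeng, C.-F. Ma, A parameterized SHSS iteration method for a class of complex symmetric system of linear equations, Comput. Math. Appl. 71 (2016) 2124–2131.

[5] Z.-Z. Bai, On semi-convergence of Hermitian and skew-Hermitian splitting methods for singular linear systems, Computing 89 (2010) 171–197.

[6] F. Chen, Q.-Q. Liu, On semi-convergence of modified HSS iteration methods, Numer. Algorithms 64 (2013) 507–518.

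[7] C.-L. Li, C.-F. Ma, On semi-convergence of parameterized SHSS method for a class of singular complex symmetric linear systems, Comput. Math. Appl. 77 (2019) 466–475.

[8] C.-L. Li, C.-F. Ma, On Euler preconditioned SHSS iterative method for a class of complex symmetric linear systems, ESAIM Math. Model. Numer. Anal. 53 (2019) 1607–1627.

[9] D. Hezari, V. Edalatpour, D.K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, arXiv:1410.2375.

[10] D. Hezari, D.K. Salkuyeh, V. Edalatpour, A new iterative method for solving a class of complex symmetric system of linear equations, Numer. Algorithms 73 (2016) 927–955.

[11] Y.-M. Huang, A practical formula for computing optimal parameters in the HSS iteration methods, J. Comput. Appl. Math. 255 (2014) 142–149.

[12] V. Fanaskov, I. Oseledets, Direct optimization of BPX preconditioners, arXiv:2205.06158.

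[13] H. Wolkowicz, G.P.H. Styan, Bounds for eigenvalues using traces, Linear Algebra Appl. 29 (1980) 471–506.

[14] N. Anari, S. Oveis Gharan, A. Saberi, N. Srivastava, Approximating the largest root and applications to interlacing families, arXiv:1704.03892.

[15] M.G. Krein, A.A. Nudel'man, The Markov Moment Problem and Extremal Problems, American Mathematical Society, Providence, 1977.
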